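# Sliding Secure Multilevel Diversity Coding: Short Proofs of the (3,2) Rate Region and the Minimum Sum Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(L,s)$ sliding secure symmetric multilevel diversity coding (SMDC), $L$ independent sources are stored by $L$ encoders. Any $\alpha$ outputs must recover the first $\alpha$ sources, and any $\alpha-s$ outputs must reveal nothing about the $\alpha$-th. Guo, Guo, Xu, Li, Jin and Yeung found the rate region for $(L,s)=(3,2)$. They also showed that the classical SMDC sum rate remains achievable when $s\ge2$ and the source entropies decrease fast enough. We give short proofs of both results. The idea is to construct the encoder outputs first and to place the sources in their span afterwards, which reduces secrecy to counting dimensions. One construction then covers the whole $(3,2)$ region. For general $(L,s)$ and arbitrary entropies, the same method gives the minimum sum rate as the value of a linear program in $L$ variables. This shows exactly when the classical sum rate is achievable, and it disproves two conjectures of those authors. Secrecy is perfect throughout. Reconstruction is exact for uniform strings over a large enough finite field, and has vanishing error probability for general memoryless sources.

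## I. Introduction

Symmetric multilevel diversity coding (SMDC) asks how to store independent sources $\boldsymbol X_1,\dots,\boldsymbol X_L$, of entropy rates $H_1,\dots,H_L$, at $L$ encoders so that any $\alpha$ outputs determine the first $\alpha$ sources. Encoding each source on its own, called *superposition coding*, is optimal [2]–[4]. In particular, the encoder rates obey the sharp bound

$$R_1+\dots+R_L\ \ge\ \sum_{\alpha=1}^L\frac L\alpha H_\alpha. \tag{1}$$

Secret sharing [5] adds the requirement that small sets of outputs reveal nothing. SMDC with one joint secrecy threshold was studied in [6]. In *weakly secure* SMDC [7], each $\boldsymbol X_\alpha$ is individually hidden from any $N_\alpha$ outputs. That work determines when superposition minimizes the sum rate, and finds the rate region for one family of thresholds.

Guo *et al.* [1] studied the *sliding* thresholds $N_\alpha=\max\{\alpha-s,0\}$. Their two main results are the rate region for $(L,s)=(3,2)$ [1, Theorems 2 and 4] and the tightness of (1) for $s\ge2$ [1, Theorems 3 and 5]. Tightness is obtained by *pseudo superposition*, which encodes $\boldsymbol X_1,\dots,\boldsymbol X_{s-1}$ and the group $(\boldsymbol X_s,\dots,\boldsymbol X_L)$ separately. It is stated there without a hypothesis on the entropies, but the proofs assume

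$$\frac{H_{\alpha-1}}{\alpha-1}\ \ge\ L(\alpha-s)\frac{H_\alpha}{\alpha},\qquad s<\alpha\le L. \tag{2}$$

Some hypothesis is necessary, as [1, Example 2] already shows.

The only earlier proofs we know are those of [1]. For the $(3,2)$ region they use four entropy regimes, eight corner-point codes and long chains of information identities. For the sum rate they split MDS codewords into many pieces and track cyclically shifted sums of these pieces.

This paper contributes the following.

1. We prove the $(3,2)$ rate region with a single construction. The converse compares a lower and an upper bound on one joint entropy (Theorem 1).
2. We find the minimum sum rate for all entropies and all thresholds $N_\alpha<\alpha$ (Theorem 2). The outputs are values of random polynomials, and the converse is one use of the chain rule.
3. We deduce the sum-rate theorems of [1], with (2) relaxed to a necessary and sufficient condition (Corollary 2.1). Conjectures 1 and 2 of [1] both fail at $(L,s)=(4,3)$.

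Several ingredients come from earlier work. Securing a given linear code by a change of basis at the source is due to Cai and Yeung [8] and, for individual secrecy, to Bhattad and Narayanan [9]. Lemma 1 is a multilevel form of their idea. Averaging entropies over subsets goes back to Han [10]. Farràs *et al.* [11] matched symmetric entropy bounds with concatenated ramp schemes for a single secret. The threshold case of inequality (15) below is essentially [12, Lemma 1], and a similar step appears in the proof of [1, Theorem 1]. The use of one source as a key for another is from [7] and [1]. We do not revisit the rate region for $s=1$, whose proof in [1] is already short.

Section II sets up the model and proves the coding lemma. Section III treats the $(3,2)$ problem, Section IV treats the general problem, and Section V concludes. Nonuniform sources are handled in the appendix.

## II. Problem Formulation

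### A. Sliding Secure SMDC and Multilevel Secret Sharing

Let $\mathcal L=\{1,\dots,L\}$. Fix a prime power $q\ge2^L$, and take logarithms to base $q$. As in the constructions of [1], we model a block of $n$ source letters by a uniform string. Thus the $\boldsymbol X_\alpha$ are independent and uniform on $\mathbb F_q^{h_\alpha}$, where $h_\alpha=\lceil nH_\alpha\rceil$. The appendix justifies this convention.

Encoder $l$ outputs a function $W_l$ of the sources and of a key. The key is finite-valued, independent of the sources, of unrestricted size, and known only to the encoders. Write $W_{\mathcal A}=(W_l:l\in\mathcal A)$. Given integers $0\le N_\alpha<\alpha$, a *code* must satisfy, for each $\alpha\in\mathcal L$,

$$H(\boldsymbol X_1,\dots,\boldsymbol X_\alpha\mid W_{\mathcal U})=0\quad\text{if }|\mathcal U|=\alpha, \tag{3}$$

$$I(\boldsymbol X_\alpha;W_{\mathcal A})=0\quad\text{if }|\mathcal A|\le N_\alpha. \tag{4}$$

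A tuple $(R_1,\dots,R_L)$ is *admissible* if, for every $\epsilon>0$ and all large $n$, there is a code in which each $W_l$ takes at most $q^{n(R_l+\epsilon)}$ values.

The $(L,s)$ *sliding secure SMDC* problem is the case $N_\alpha=\max\{\alpha-s,0\}$, and $\mathcal R_{L,s}$ denotes its set of admissible tuples. *Multilevel secret sharing* is the subcase $H_1=\dots=H_{s-1}=0$. We allow zero entropies, so it needs no separate proofs.

Our achievability conditions are homogeneous linear inequalities that become strict when every rate variable is increased by $\epsilon$. They therefore survive multiplication by a large $n$ and rounding up, and sources can be padded with key symbols. In constructions we may thus treat all rates and entropies as even integers that count symbols.

### B. Linear Codes

Let $T$ be a uniform random vector over $\mathbb F_q$. We identify a linear function of $T$ with the space of linear forms spanned by its coordinates. Then

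$$H(V)=\dim V,\qquad H(V\mid W)=\dim V-\dim(V\cap W).$$

In particular, $W$ determines $V$ exactly when $V\subseteq W$, and the two are independent exactly when $V\cap W=\{0\}$.

**Lemma 1.** *Let $W_1,\dots,W_L$ and $V_1,\dots,V_L$ be linear functions of $T$. Suppose that, for every $\alpha\in\mathcal L$,*

- *(a) any $\alpha$ of the $W_l$ determine $V_\alpha$;*
- *(b) $H(V_\alpha)\ge h_1+\dots+h_\alpha$;*
- *(c) $H(V_\alpha\mid W_{\mathcal A})\ge h_\alpha$ whenever $|\mathcal A|=N_\alpha$.*

*Then there is a code for sources of lengths $h_1,\dots,h_L$ in which encoder $l$ outputs $H(W_l)$ symbols.*

*Proof.* For $\alpha=1,\dots,L$ in turn, we choose a subspace $S_\alpha\subseteq V_\alpha$ of dimension $h_\alpha$ that meets each of the subspaces

$$V_\alpha\cap(S_1+\dots+S_{\alpha-1}),\qquad V_\alpha\cap W_{\mathcal A}\quad(|\mathcal A|=N_\alpha)$$

only in $0$. There are at most $2^L\le q$ such subspaces $U$. By (b) and (c), each has codimension at least $h_\alpha$ in $V_\alpha$.

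Start from $S_\alpha=\{0\}$. While $\dim S_\alpha<h_\alpha$, every $S_\alpha+U$ is a proper subspace of $V_\alpha$. These subspaces do not cover $V_\alpha$, since each contains at most a fraction $1/q$ of its vectors and all contain $0$. Adjoining an uncovered vector to $S_\alpha$ raises its dimension and keeps every intersection trivial.

The sum $S_1+\dots+S_L$ is direct, so bases of the $S_\alpha$ together extend to a basis of all linear forms. Generate $T$ by giving the basis of $S_\alpha$ the values $\boldsymbol X_\alpha$ and giving the remaining basis forms uniform key values. Then $T$ is uniform. Let encoder $l$ output the values of a basis of $W_l$. Now (3) follows from $S_\alpha\subseteq V_\alpha$ and (a), and (4) follows from $S_\alpha\cap W_{\mathcal A}=\{0\}$. ∎

## III. (3,2) Sliding Secure SMDC

Here the only secrecy requirement is that each single output be independent of $\boldsymbol X_3$. The next statement is [1, Theorem 4], and its case $H_1=0$ is [1, Theorem 2].

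**Theorem 1.** *Put $r_i=R_i-H_1$ and $\sigma=r_1+r_2+r_3$. Then $(R_1,R_2,R_3)\in\mathcal R_{3,2}$ if and only if, for all $i\ne j$,*

$$r_i\ge0,\qquad r_i+r_j\ge H_2, \tag{5}$$

$$2r_i+r_j\ge H_2+H_3,\qquad r_i+r_j\ge\tfrac12H_2+H_3, \tag{6}$$

$$\sigma+r_i\ge2H_2+H_3,\qquad \sigma\ge\tfrac32H_2+H_3. \tag{7}$$

*Proof.* Let

$$a=\min\{r_1,r_2,r_3,\tfrac12H_2\},\qquad b=\max\{r_1,r_2,r_3,H_2\}.$$

Then (6) and (7) together are equivalent to the single inequality

$$b+H_3\ \le\ \sigma+a-H_2. \tag{8}$$

Indeed, expanding the maximum and the minimum gives (6), (7) and $\sigma\ge H_2+H_3$, and the last of these follows from (7).

*Achievability.* Order the encoders so that $r_1\le r_2\le r_3$. By (5), we have $r_2\ge\max\{H_2-r_1,\frac12H_2\}=H_2-a$. Let $T$ consist of independent uniform strings of the following nonnegative lengths.

| String | $P$ | $A$ | $B$ | $C$ | $Z_1$ | $Z_i$ for $i=2,3$ |
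|---|---|---|---|---|---|---|
| Length | $H_1$ | $a$ | $a$ | $H_2-2a$ | $r_1-a$ | $r_i-H_2+a$ |

Set

$$W_1=(P,A+B,Z_1),\qquad W_2=(P,A,C,Z_2),\qquad W_3=(P,B,C,Z_3), \tag{9}$$

so that $H(W_i)=R_i$. Any one output determines $V_1=P$, of length $H_1$. Any two determine $V_2=(P,A,B,C)$, of length $H_1+H_2$. All three determine $V_3=T$, of length $H_1+\sigma+a-H_2$. By (8), this last length is at least $H_1+H_2+H_3$ and at least $R_i+H_3$ for each $i$. Hence Lemma 1 applies.

*Converse.* Each of (5)–(7) bounds a nonnegative combination of the $R_i$ below by a nonnegative combination of the $H_\alpha$. It therefore suffices to prove (5) and (8) for a given code, with $R_i$ standing for $H(W_i)$ and $H_\alpha$ for $H(\boldsymbol X_\alpha)$. Then $r_i=H(W_i\mid\boldsymbol X_1)\ge0$.

Put $D=H(W_1,W_2,W_3\mid\boldsymbol X_1)$. The outputs determine both $(\boldsymbol X_1,\boldsymbol X_2,\boldsymbol X_3)$ and the independent pair $(W_i,\boldsymbol X_3)$. Their joint entropy is $D+H_1$, so

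$$D\ge b+H_3. \tag{10}$$

Any two outputs determine $\boldsymbol X_2$, so

$$0\le G_{ij}:=H(W_i,W_j\mid\boldsymbol X_1,\boldsymbol X_2)\le r_i+r_j-H_2. \tag{11}$$

This proves (5). Next, $D-H_2=H(W_1,W_2,W_3\mid\boldsymbol X_1,\boldsymbol X_2)$. For $\{i,j,k\}=\{1,2,3\}$ we therefore have

$$D-H_2\le G_{ij}+G_{ik},\qquad 2(D-H_2)\le G_{12}+G_{13}+G_{23}. \tag{12}$$

The first inequality is subadditivity. The second is Han's inequality. It is the sum of $H(W_1,W_2,W_3)\le H(W_1,W_2)+H(W_3\mid W_1)$ and $H(W_1,W_2,W_3)\le H(W_2,W_3)+H(W_1)$, conditioned on $(\boldsymbol X_1,\boldsymbol X_2)$.

Substituting (11) into (12) gives $D\le\sigma+r_i-H_2$ and $D\le\sigma-\frac12H_2$. Thus $D\le\sigma+a-H_2$, which with (10) proves (8). ∎

## IV. The General (L,s) Sliding Secure SMDC

### A. The Minimum Sum Rate

The proof below does not use the sliding form of the thresholds, so we state the result for all of them.

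**Theorem 2.** *For any $H_1,\dots,H_L\ge0$ and any integers $0\le N_\alpha<\alpha$, the minimum sum rate equals the minimum of $L(d_1+\dots+d_L)$ over all $d_1,\dots,d_L\ge0$ such that, for every $\alpha\in\mathcal L$,*

$$\sum_{\beta=1}^{\alpha}\beta\,d_\beta\ \ge\ H_1+\dots+H_\alpha, \tag{13}$$

$$\sum_{\beta=N_\alpha+1}^{\alpha}(\beta-N_\alpha)\,d_\beta\ \ge\ H_\alpha. \tag{14}$$

*Proof. Achievability.* For each $\beta$, let *layer* $\beta$ consist of $d_\beta$ uniform polynomials over $\mathbb F_q$ of degree less than $\beta$. All the polynomials are independent, and $T$ lists their coefficients. Fix $L$ distinct points of $\mathbb F_q$. Let $W_l$ list the values of all the polynomials at the $l$-th point, which takes $d_1+\dots+d_L$ symbols. Let $V_\alpha$ consist of layers $1,\dots,\alpha$.

By interpolation, a polynomial of layer $\beta$ has entropy $\max\{\beta-k,0\}$ given $k$ of its values. Hence

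$$H(V_\alpha\mid W_{\mathcal A})=\sum_{\beta=k+1}^{\alpha}(\beta-k)\,d_\beta\qquad\text{for }|\mathcal A|=k.$$

Taking $k=\alpha$, $k=0$ and $k=N_\alpha$ gives conditions (a), (b) and (c) of Lemma 1.

*Converse.* Given a code, write $\bar H$ and $\bar I$ for entropy and mutual information averaged over the $L!$ relabelings of the encoders and divided by $n$. These averages are unchanged when the encoder indices are permuted. With $W^j=(W_1,\dots,W_j)$, put

$$e_j=\bar H(W_j\mid W^{j-1}),\qquad e_{L+1}=0,\qquad d_j=e_j-e_{j+1}.$$

Let $Z$ be a function of the sources that any $\alpha$ outputs determine. For $j\le\alpha<L$, the pair $(W^{j-1},Z)$ is a function of $W^\alpha$, so

$$\bar H(W_j\mid W^{j-1},Z)=\bar H(W_{\alpha+1}\mid W^{j-1},Z)\ge e_{\alpha+1}.$$

For $\alpha=L$, the left side is trivially at least $e_{L+1}=0$. Taking $Z$ constant and $j=\alpha$ shows that $d_\alpha\ge0$. For general $Z$ and $0\le k<\alpha$, the chain rule gives

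$$\bar H(Z\mid W^k)=\sum_{j=k+1}^{\alpha}\bar I(Z;W_j\mid W^{j-1})\le\sum_{j=k+1}^{\alpha}(e_j-e_{\alpha+1})=\sum_{\beta=k+1}^{\alpha}(\beta-k)\,d_\beta. \tag{15}$$

With $Z=(\boldsymbol X_1,\dots,\boldsymbol X_\alpha)$ and $k=0$, this yields (13). With $Z=\boldsymbol X_\alpha$ and $k=N_\alpha$, it yields (14), by (4). Finally,

$$L\sum_\beta d_\beta=Le_1=\frac1n\sum_lH(W_l)\le\sum_lR_l+L\epsilon.$$

Let $\epsilon\to0$. ∎

### B. Tightness of the Classical Bound

The following corollary contains [1, Theorems 3 and 5], read with the hypothesis (2) of their proofs, and also [1, Lemma 3].

**Corollary 2.1.** *Every tuple in $\mathcal R_{L,s}$ satisfies (1). Moreover:*

*(i) Equality in (1) is achievable if and only if*

$$\sum_{\beta=\alpha-s+1}^{\alpha-1}(\beta-\alpha+s)\frac{H_\beta}{\beta}\ \ge\ (\alpha-s)\frac{H_\alpha}{\alpha},\qquad s<\alpha\le L. \tag{16}$$

*(ii) Pseudo superposition achieves equality if and only if (16) holds with $H_1,\dots,H_{s-1}$ replaced by $0$.*

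*(iii) For $s\ge2$, pseudo superposition achieves equality if (2) holds. It also does so if $L<2s$ and $H_s/s\ge\dots\ge H_L/L$.*

*Proof.* Let $\Delta_\alpha=\sum_{\beta\le\alpha}(\beta d_\beta-H_\beta)\ge0$ be the slack in (13). Summation by parts gives

$$\sum_{\alpha=1}^L\Big(d_\alpha-\frac{H_\alpha}\alpha\Big)=\sum_{\alpha=1}^{L-1}\frac{\Delta_\alpha}{\alpha(\alpha+1)}+\frac{\Delta_L}{L}\ \ge\ 0.$$

This proves (1), and equality holds exactly when $d_\alpha=H_\alpha/\alpha$ for all $\alpha$. For this choice, (14) is automatic when $\alpha\le s$ and becomes (16) when $\alpha>s$. This proves (i).

Pseudo superposition splits the problem into $s$ subproblems, each obtained by setting the other entropies to zero. Their bounds (1) add up to the original bound, so equality holds overall exactly when it holds in each. For a single source $\boldsymbol X_\beta$ with $\beta<s$, the right side of (16) vanishes. Only the last group imposes a condition, which proves (ii).

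For (iii), keep only the term $\beta=\alpha-1\ge s$ in (16). It is enough that

$$(s-1)\frac{H_{\alpha-1}}{\alpha-1}\ge(\alpha-s)\frac{H_\alpha}{\alpha}.$$

This follows from (2) because $s\ge2$. It follows from the second hypothesis because $L<2s$ gives $\alpha-s\le s-1$. ∎

**Example 1.** Conjecture 1 of [1] says that, for multilevel secret sharing with $L<2s$, equality in (1) requires $H_s/s\ge\dots\ge H_L/L$. Take $(L,s)=(4,3)$ and entropies $(0,0,3,6)$. Then $H_3/3<H_4/4$. However, (16) reads $2\ge\frac32$, so equality is achievable.

**Example 2.** Conjecture 2 of [1] says that pseudo superposition achieves all of $\mathcal R_{L,s}$. Take $(L,s)=(4,3)$ and entropies $(0,2,0,4)$. Then (16) reads $1\ge1$, so the minimum sum rate is $8$. When encoded alone, $\boldsymbol X_2$ costs $4$. The last group costs at least $16/3$, since (14) requires $d_2+2d_3+3d_4\ge4$. Pseudo superposition therefore needs a sum rate of at least $28/3>8$.

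*Remark 1.* Lemma 1 uses a larger field than the explicit codes of [1], which does not affect the rates. If the lengths $h_\alpha$ satisfy (16) and the $d_\alpha=h_\alpha/\alpha$ are integers, there is also an explicit optimal code over any field with $q\ge L$.

Build the layers in order. At stage $\alpha$, call a coefficient *high* if its degree is at least $N_\alpha$, and *low* otherwise. Write $\boldsymbol X_\alpha$ into the coefficients of layer $\alpha$. To its $N_\alpha d_\alpha$ low coefficients, add a pad made of distinct high coefficients of earlier layers. Condition (16) says exactly that there are enough of these.

The map from sources to coefficients is triangular and invertible, so the coefficients are uniform and (3) holds. For $|\mathcal A|=N_\alpha$, interpolation shows, as in [5], that the high coefficients are jointly independent of $W_{\mathcal A}$. The pad is therefore uniform even given $W_{\mathcal A}$ and all of layer $\alpha$. Since $\boldsymbol X_\alpha$ consists of the high part of that layer and its low part minus the pad, (4) follows.

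## V. Conclusion

Choosing the sources after the outputs reduces both the $(3,2)$ rate region and the minimum sum rate to dimension counts, each matched by a short converse. The sum-rate result holds for arbitrary entropies and arbitrary individual secrecy thresholds. We have not determined the full rate region for general $(L,s)$. Example 2 shows that describing it will require codes in which the unprotected sources also serve as keys.

## Appendix: General Memoryless Sources

For a nonuniform source, fixed-length coding at the entropy rate must allow a small error probability. We show that Theorems 1 and 2, and hence Corollary 2.1, hold for independent memoryless sources on finite alphabets with entropies $H_\alpha$. Here (3) is replaced by vanishing error probability, and (4) is kept exactly.

*Converse.* The converse proofs did not use uniformity. By Fano's inequality, each use of (3) now costs $o(n)$. In Theorem 1 this term disappears on dividing by $n$. In Theorem 2, the vectors $(d_1,\dots,d_L)$ are nonnegative and bounded, and they satisfy (13) and (14) up to $o(1)$. Any limit point is therefore feasible.

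*Achievability.* We use interval homophonic coding (see [13]). Let $\boldsymbol X$ be a block of $n$ letters with distribution $p$ and entropy $nH$. Fix $\delta>0$ and put $h=\lceil n(H+2\delta)\rceil$. Partition $[0,1)$ into half-open intervals $I_x$ of lengths $p(x)$. Draw a uniform point of $I_{\boldsymbol X}$, and let $\tilde{\boldsymbol X}$ be its first $h$ digits in base $q$. Then $\tilde{\boldsymbol X}$ is exactly uniform. A finite key suffices for this step, namely one sample of the digits for each $x$.

Decode $\tilde{\boldsymbol X}$ to the $x$ whose interval contains the left endpoint of the cell with these digits. At most one cell meeting $I_x$ has its left endpoint outside $I_x$. The error probability is thus at most

$$\sum_x\min\{p(x),q^{-h}\}\le\Pr\big[p(\boldsymbol X)<q^{-n(H+\delta)}\big]+q^{-n\delta},$$

which tends to $0$ by the law of large numbers.

Apply this map independently to each source, and encode the uniform strings $\tilde{\boldsymbol X}_\alpha$. For small $\delta$, the slack $\epsilon$ in the rates absorbs the extra length. Since $\boldsymbol X_\alpha\to\tilde{\boldsymbol X}_\alpha\to W_{\mathcal A}$ is a Markov chain, we have $I(\boldsymbol X_\alpha;W_{\mathcal A})\le I(\tilde{\boldsymbol X}_\alpha;W_{\mathcal A})=0$ whenever $|\mathcal A|\le N_\alpha$. ∎
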